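# Canonical Byte-Pair Encodings as Disjoint Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model based on byte-pair encoding (BPE) is trained only on *canonical* token strings, those that its tokenizer can output. Vieira et al. (2025) proved that a token string is canonical exactly when its bigrams are. With $V$ tokens, this leaves a table of $V^2$ bigrams, and their automaton for the canonical strings has quadratically many edges. We determine the structure of this table. For every merge list, the noncanonical bigrams are a disjoint union of explicit rectangles, one for each merged token. Two optimal bounds follow. (1) The canonical strings have an unambiguous automaton with $O(V\alpha(V))$ edges, where $\alpha$ is the inverse Ackermann function, and some merge lists require this many. (2) A bigram can be tested in linear space and time $O(1+\log\min\{h,\log V\})$, where $h$ is the greatest height of a token's derivation, and a matching cell-probe lower bound holds. We extend the upper bounds to finite-state pre-tokenizers and use the decomposition to condition finite-state language models exactly.

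## 1 Introduction

Most language models assign probabilities to strings of tokens, and most obtain their tokens by byte-pair encoding (Gage, 1994; Sennrich et al., 2016). The encoder $\tau$ maps character strings onto a set $\mathcal D$ of canonical token strings. Any mass that a model places outside $\mathcal D$ is wasted, and Vieira et al. (2025) showed that removing it reduces the KL divergence from the true distribution.

To remove this mass, one needs a usable description of $\mathcal D$. Their Theorem 1 supplies one: a string belongs to $\mathcal D$ if and only if all its bigrams belong to the set $\mathcal B$ of canonical bigrams. The theorem says nothing about the structure of $\mathcal B$. The resulting automaton has about 2.5 billion edges for GPT-2. Their alternative, a test that compares two derivations, takes $O(h^2)$ time per bigram.

**Describing the canonical bigrams.** We strengthen the bigram theorem by describing $\mathcal B$ exactly.

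- **Canonicality by rectangles.** After its rows and columns are suitably ordered, the noncanonical part of the bigram table is a disjoint union of fewer than $V$ contiguous rectangles (Theorem 1).
- **Canonicality by automata.** The worst-case size of the smallest automaton for $\mathcal D$ is $\Theta(V\alpha(V))$ (Theorem 2). The earlier worst-case bounds known to us are quadratic (Berglund et al., 2024; Vieira et al., 2025).
- **Canonicality by lookup.** The optimal time for a bigram test in linear space is $\Theta(1+\log\min\{h,\log V\})$ (Theorem 3). The fastest earlier linear-space test known to us takes $O(h)$ steps (van Antwerpen & Neubeck, 2024).

The upper bounds also cover *improper* merge lists, in which a rule may be listed before the rules that build its operands. Such lists are deployed, and some cannot be converted to proper ones (Jiang & Gong, 2026). They need a new criterion, because the derivation-based test of Vieira et al. can err on them in both directions (Example 1).

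The closest structural result is due to Jiang & Gong (2026), who found the row intervals of our rectangles for proper lists. App. F gives a fuller comparison.

## 2 Preliminaries

### 2.1 Byte-Pair Encoding

Let $\Sigma$ be an alphabet of characters. A **merge list** is a finite list of **rules** $\langle x,y\rangle$ with $x,y\in\Sigma^+$. The **rank** $\rho(x,y)\ge1$ is the first position of $\langle x,y\rangle$ in the list, or $\infty$ if it is absent. The list is **proper** if each side of each rule is a character, or is produced by an earlier rule and by no later one.

We identify a token with the character string that it spells. Thus $u\cdot v$ is a string of two tokens, whereas $uv$ is a character string.

The **run** on $\sigma\in\Sigma^*$ starts with one token per character. Each **step** merges the adjacent pair of least finite rank, taking the leftmost in a tie. The run ends when no adjacent pair has finite rank. Its successive token strings are its **states**, and the last state is $\tau(\sigma)$. This is the encoder of Vieira et al.

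The **token alphabet** $\Delta$ consists of the strings that $\tau$ encodes as a single token, and $V=|\Delta|$. No other token appears in any run, so this convention, which is their Assumption 1, loses nothing.

A **merged token** $c\in\Delta\setminus\Sigma$ is always built from the same **children** $\ell(c)$ and $r(c)$ (App. B.1). We write $\rho(c)=\rho(\ell(c),r(c))$. Taking children repeatedly gives a binary derivation tree. The **height** $h$ of the list is the greatest height of these trees.

The **right spine** of $u$ is the sequence $u,r(u),r(r(u)),\dots$, ending in a character. The **left spine** is defined with $\ell$. Every member of a spine except the first has a **parent**, the member that precedes it.

### 2.2 Canonicality

Let $\mathcal D=\tau(\Sigma^*)$ and $\mathcal B=\{(u,v)\in\Delta^2: u\cdot v\in\mathcal D\}$. The **bigram theorem** (Vieira et al., 2025, Theorem 1) states that, for every merge list,
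$$\delta_1\cdots\delta_N\in\mathcal D\iff(\delta_i,\delta_{i+1})\in\mathcal B\ \text{ for all }1\le i<N.$$

A **crossing** in the run on $uv$ is a step that removes the boundary between $u$ and $v$. A bigram is canonical exactly when its run has no crossing (App. B.1).

### 2.3 Models of Computation

An **automaton** is a nondeterministic finite automaton in which each edge carries one token or the empty string $\varepsilon$. Its **size** is its number of edges. It is **unambiguous** if every accepted string has exactly one accepting path.

Algorithms run on a word RAM with $\Theta(\log V)$-bit words and receive tokens as integer identifiers. Time lower bounds hold in the stronger **cell-probe model**, which charges only for memory accesses. Logarithms have base 2.

## 3 Canonicality by Rectangles

A crossing joins a token $s$ on the right spine of $u$ to a token $s'$ on the left spine of $v$. It competes for $s$ with the parent $p$ of $s$, and for $s'$ with the parent $p'$ of $s'$. The procedure `find_conflict` of Vieira et al. (2025, App. B.3) rejects a bigram when some such pair satisfies
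$$\rho(p)>\rho(s,s')\le\rho(p'),\tag{1}$$
where a missing parent has rank $\infty$.

**Why are ranks not enough?** In an improper list, a rule of low rank may have to wait for its operands.

**Example 1.** Take the list $\langle\mathtt{ab},\mathtt c\rangle,\langle\mathtt c,\mathtt d\rangle,\langle\mathtt a,\mathtt b\rangle$. Each of $\mathtt{abc}$, $\mathtt{cd}$ and $\mathtt{ab}$ encodes as itself, and $\tau(\mathtt{abcd})=\mathtt{ab}\cdot\mathtt{cd}$. Condition (1) rejects this canonical bigram, through $s=\mathtt{ab}$ and $s'=\mathtt c$. It also accepts the noncanonical bigram $\mathtt{abc}\cdot\mathtt d$. The correctness claim for `find_conflict` therefore needs a restriction on the list. The bigram theorem is unaffected.

We replace the rank of a token by two numbers, one for each child.

**Definition 1.** The **birth** of a character is $0$. The birth of a merged token is
$$b(c)=\max\{\rho(c),\,b(\ell(c)),\,b(r(c))\}.$$
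The **claims** of $c$ on its left and right children are
$$(L(c),R(c))=\begin{cases}(\rho(c),\,b(c))&\text{if }b(\ell(c))>b(r(c)),\\ (b(c),\,\rho(c))&\text{otherwise.}\end{cases}$$

Informally, $c$ claims the child that is completed last with its rank, and the other child with its birth. The smaller claim wins, and ties go to the left competitor. For a proper list, $L=R=b=\rho$.

**Definition 2.** For a merged token $c$, define two sets of tokens.

- $I_c$ contains $u$ if $\ell(c)$ is on the right spine of $u$ and either equals $u$ or has a parent $p$ with $R(p)>L(c)$.
- $J_c$ contains $v$ if $r(c)$ is on the left spine of $v$ and either equals $v$ or has a parent $p'$ with $L(p')\ge R(c)$.

**Theorem 1.** *The following hold for every merge list.*

1. *The run on $uv$ has a first crossing that builds $c$ if and only if $(u,v)\in I_c\times J_c$.*
2. *The noncanonical bigrams form the disjoint union*
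$$\Delta^2\setminus\mathcal B=\bigsqcup_{c\in\Delta\setminus\Sigma}I_c\times J_c .$$
*A token string is canonical if and only if its bigrams avoid these rectangles.*
3. *There is an ordering of $\Delta$ in which every $I_c$ is an interval, and another in which every $J_c$ is an interval.*

Proof: See App. B.

Thus two permutations and four integers per merged token describe $\mathcal D$ completely. Given the children and ranks of the tokens, they can be computed in $O(V\log V)$ time.

In Example 1, $R(\mathtt{abc})=3>2=L(\mathtt{cd})$. Hence $\mathtt{abc}\in I_{\mathtt{cd}}$ and $\mathtt{cd}\notin J_{\mathtt{abc}}$, which corrects both errors.

**Example 2.** The number of rectangles cannot be reduced in general. Take rules $\langle a_i,a_i'\rangle$ whose characters are all distinct. The noncanonical bigrams are exactly the pairs $(a_i,a_i')$, and a rectangle containing two of them also contains a canonical bigram.

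## 4 Canonicality by Automata

An automaton for $\mathcal D$ can be intersected with other constraints or with a weighted model. Deterministic automata need $\Omega(V^2)$ edges in the worst case: in Example 2, the characters $a_i$ lead to distinct states, each with $V-1$ outgoing edges. For summing probabilities, however, it suffices that each string has only one accepting path.

**Theorem 2.** *For every merge list, $\mathcal D$ has an unambiguous automaton of size $O(V\alpha(V))$. There are proper merge lists over three characters, with $V$ arbitrarily large, for which every automaton for $\mathcal D$ has size $\Omega(V\alpha(V))$.*

Proof: See App. C.

The lower bound allows ambiguity, so linear size is unattainable. Both bounds come from the problem of computing many interval sums without subtraction. Theorem 1 reduces the construction of an automaton to that problem, and a merge list can encode any instance of it.

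## 5 Canonicality by Lookup

By the bigram theorem, checking a one-token extension of a canonical string takes one bigram test.

**Theorem 3.** *For every merge list, there is a data structure of $O(V)$ words that decides membership in $\mathcal B$ in worst-case time*
$$O(1+\log\min\{h,\log V\}).$$
*Conversely, suppose that a deterministic data structure of $V\log^{O(1)}V$ words handles every proper list with at most $V$ tokens and height at most $h$. Then it makes $\Omega(\log\min\{h,\log V\})$ probes in the worst case. If the height is unrestricted, the bound $\Omega(\log\log V)$ holds over three characters.*

Proof: See App. D.

In particular, no constant-time test uses near-linear space. Allowing improper lists does not change the optimal bound in Theorem 2 or Theorem 3.

## 6 Consequences for Language Models

**Pre-tokenization.** A pre-tokenizer splits each character string into nonempty chunks $\sigma_1,\dots,\sigma_k$, which BPE then encodes separately. Let $\mathcal D_{\rm pre}$ be the set of resulting token strings. The bigram theorem can fail for $\mathcal D_{\rm pre}$. Vieira et al. use approximate overrides and propose a finite-state composition as future work. Theorem 2 makes that composition nearly linear in $V$.

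Say that the pre-tokenizer has **$Q$ states** if its set of outputs $\sigma_1\#\cdots\#\sigma_k$ is accepted by a deterministic automaton over $\Sigma\cup\{\#\}$ with $Q$ states.

**Corollary 1.** *For a pre-tokenizer with $Q$ states, $\mathcal D_{\rm pre}$ has an unambiguous automaton of size $O(QV\alpha(V))$. With $O(QV)$ words, membership in $\mathcal D_{\rm pre}$ and in its set of prefixes can be maintained exactly in $O(Q+\log\min\{h,\log V\})$ time per appended token.*

Proof: See App. E.

**Exact conditioning.** Let $\mathbf B$ be the $V\times V$ indicator matrix of $\mathcal B$. When subtraction is allowed, the disjointness of the rectangles gives a linear bound.

**Corollary 2.** *A product $\mathbf Bx$ can be computed with $O(V)$ additions and subtractions. Suppose that $Y$ is generated by a probabilistic finite automaton with $K$ states and $T$ transitions, each emitting one token. Then $O(N(T+KV))$ arithmetic operations suffice to compute $\Pr[Y\in\mathcal D,\ |Y|\le N]$ and, if it is positive, to sample exactly from $Y$ conditioned on this event.*

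Proof: See App. E.

With the explicit bigram table, the term $KV$ would be $KV^2$.

## Conclusion

The bigram theorem reduces canonicality to a quadratic table. We have shown that every merge list generates this table from one rectangle per merged token. This description determines, up to constant factors, the worst-case size of an automaton for the canonical strings and the worst-case time of a linear-space bigram test.

## A Limitations and Future Work

**Worst-case bounds.** We report no experiments. The lower bounds use constructed merge lists, and simpler tests may be faster on shallow vocabularies.

**Scope of the models.** The lower bound in Theorem 2 does not cover failure transitions or edges labeled by sets of tokens. Corollary 1 takes the pre-tokenizer's automaton as given, and it may be much larger than a regular expression for the same pre-tokenizer. Corollary 2 concerns finite-state models and does not make exact conditioning of transformers tractable.

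## B Proofs for Section 3 (Canonicality by Rectangles)

### B.1 The Order of Merges

The first lemma is standard (cf. Berglund & van der Merwe, 2023; Vieira et al., 2025, Lemma 1).

**Lemma 1 (Restriction).** *Fix an occurrence of a substring $x$ in $\sigma$. As long as the run on $\sigma$ has not merged across either end of $x$, its steps inside $x$ form an initial segment of the run on $x$. If the run on $\sigma$ ends without such a merge, they form the whole run on $x$.*

*Proof.* A pair that is least in the whole state, by rank and then by position, is also least inside any substring that contains it. In the final state, no pair has finite rank. ∎

Apply the lemma to a token $c$ at the moment when some run builds it. It shows that $c\in\Delta$ and that the last step of the run on $c$ determines the children of $c$. Applied to the two halves of $uv$, it shows that a run without a crossing ends in $u\cdot v$. A crossing is never undone, so $(u,v)\in\mathcal B$ exactly when there is no crossing.

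The birth of a merged token is the largest rank used in building it. A token of birth $\beta\ge1$ therefore contains the product of rule $\beta$, and is too long to be an operand of that rule. Hence
$$\rho(c)\notin\{b(\ell(c)),\,b(r(c))\}.\tag{2}$$

**Lemma 2 (Consecutive steps).** *Suppose that consecutive steps of a run build $x$ and then $y$. One of the following holds.*

- *(a) $\rho(y)=b(y)>b(x)$.*
- *(b) $\rho(y)=b(y)=b(x)$, and $y$ lies entirely to the right of $x$.*
- *(c) $\rho(y)<b(y)=b(x)$, and this occurrence of $x$ is a child of $y$.*

*Proof.* Start a new *phase* at each step whose rank exceeds all earlier ranks. Consider a phase that starts with rank $\beta$, and call the tokens present just before it *old*. Old tokens have birth less than $\beta$, and every adjacent pair of old tokens has rank at least $\beta$.

Every step in the phase has rank at most $\beta$. If its rank is smaller, one of its operands is not old. By induction, every token built in the phase has birth $\beta$. This gives (a) when $y$ starts a phase.

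Just before a step of rank $\beta$, no adjacent pair has smaller rank. A step creates new pairs only at the token that it builds. By induction, until the next step of rank at least $\beta$, every pair of rank less than $\beta$ includes the most recently built token. This gives (c) when $\rho(y)<\beta$.

Finally, suppose that $x$ and $y$ are built in this phase and $\rho(y)=\beta$. By (2), steps of rank $\beta$ join two old tokens. Their pairs were all available when the phase began, so they are taken from left to right. By (c), the token $x$ contains the product of the previous step of rank $\beta$. The token $y$ lies to the right of that product. It is disjoint from $x$, because its children are old. This gives (b). ∎

Births therefore never decrease during a run, and among tokens of equal birth, right endpoints never decrease. In particular:

> **Order rule.** Of two disjoint tokens built in one run, the left one is built first if and only if its birth is at most that of the right one.

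### B.2 Split Runs

Let $\#$ be a new character that occurs in no rule. The **split run** of $(u,v)$ is the run on $u\#v$. By Lemma 1, it ends in $u\cdot\#\cdot v$. The **boundary pair** of a state consists of the two neighbors of $\#$. As the run proceeds, these neighbors climb the right spine of $u$ and the left spine of $v$.

A state is **unstable** if BPE would next merge its boundary pair after deletion of $\#$. Equivalently, the boundary pair has a finite rank $\theta$, and one of the following holds:

- the split run has ended;
- its next step is to the left of $\#$ and has rank greater than $\theta$;
- its next step is to the right of $\#$ and has rank at least $\theta$.

The run on $uv$ follows the split run until the first unstable state, where it makes its first crossing. If all states are stable, it has no crossing.

**Lemma 3 (No earlier crossing).** *Suppose that $t\cdot t'$ occurs in a state of some run, and that $(t,t')$ becomes the boundary pair in the split run of $(u,v)$. Then all states of this split run before that moment are stable.*

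*Proof.* By Lemma 1, the run on $tt'$ reaches the state $t\cdot t'$. Hence all nonfinal states of the split run of $(t,t')$ are stable.

Take a state of the split run of $(u,v)$ before $(t,t')$ becomes the boundary pair. By Lemma 1, its restriction to $t\#t'$ is a nonfinal state of the split run of $(t,t')$, with the same boundary pair. If this pair had finite rank and were preferred to all other pairs in the full state, it would be preferred in the restriction too. That contradicts the stability of the restriction. ∎

### B.3 Proof of Theorem 1

Definition 1 and (2) give two facts about a merged token $p$.

- **(R)** If $b(p)=b(r(p))$, then $R(p)=\rho(p)<b(p)$. Otherwise $R(p)=b(p)$.
- **(L)** If $b(p)=b(\ell(p))>b(r(p))$, then $L(p)=\rho(p)<b(p)$. Otherwise $L(p)=b(p)$.

**Part 1.** Put $s=\ell(c)$, $s'=r(c)$ and $\beta=b(c)$. Both sides of the equivalence require $s$ to be on the right spine of $u$ and $s'$ to be on the left spine of $v$, so assume this. Let $p$ and $p'$ be their parents. Treat a missing parent as a token that is never built and has $b=L=R=\infty$.

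Let $W$ be the set of states of the split run whose boundary pair is $(s,s')$. The bigram $s\cdot s'$ occurs in the run on $c$. By Lemma 3, the first crossing builds $c$ exactly when $W$ contains an unstable state. We must show that this is equivalent to
$$R(p)>L(c)\quad\text{and}\quad L(p')\ge R(c).\tag{3}$$

We use two observations. First, $W$ is nonempty exactly when $s$ appears before $p'$ and $s'$ appears before $p$. By the order rule,
$$W\ne\varnothing\iff b(s)\le b(p')\ \text{ and }\ b(s')<b(p).\tag{4}$$
This also covers characters, which are present from the start and have birth $0$.

Second, by Lemma 2 and the order rule, there is a state $X$ by which exactly the following tokens have been built: those left of $\#$ with birth at most $\beta$, and those right of $\#$ with birth less than $\beta$. The next token built, if any, has a greater birth than its children, so its rank equals its birth. This rank exceeds $\beta$ on the left and is at least $\beta$ on the right. Since $\rho(c)\le\beta$,
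$$X\in W\implies X\text{ is unstable}.\tag{5}$$

*Case 1: $\beta>b(s)$ and $\beta>b(s')$.* Here $L(c)=R(c)=\rho(c)=\beta$. By (R) and (L), condition (3) says that $b(p)>\beta$ and $b(p')\ge\beta$. This is equivalent to $X\in W$.

If $X\in W$, then (5) gives an unstable state. Otherwise $p$ or $p'$ has been built by $X$, so every state of $W$ precedes $X$. The step from such a state has rank at most $\beta$ on the left, or less than $\beta$ on the right. All states of $W$ are then stable.

*Case 2: $\beta=b(s)>b(s')$.* Here $L(c)=\rho(c)<\beta$ and $R(c)=\beta$. By (L), the second inequality in (3) says that $b(p')\ge\beta$. By (4), this is equivalent to $W\ne\varnothing$. We may therefore assume it, and $W$ then begins when $s$ is built.

- If $b(p)>\beta$, then $R(p)=b(p)>L(c)$, so (3) holds. Also $X\in W$, so (5) applies.
- If $b(p)=\beta$, the step after building $s$ has type (b) or (c) in Lemma 2. Type (b) would build a token of birth $\beta$ to the right of $\#$ before $p$, contrary to the order rule. So the step builds $p$, and $W$ is a single state. This state is unstable exactly when $\rho(p)>\rho(c)$. By (R), that is the first inequality in (3).

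*Case 3: $\beta=b(s')\ge b(s)$.* Here $L(c)=\beta$ and $R(c)=\rho(c)<\beta$. By (R), the first inequality in (3) says that $b(p)>\beta$. By (4), this is equivalent to $W\ne\varnothing$. We may therefore assume it, and $W$ then begins when $s'$ is built.

- Suppose that $b(p')=\beta>b(r(p'))$. Then $r(p')$ is already present when $s'$ is built, so a pair of rank $\rho(p')<\beta$ is available. The next step therefore has type (c) and builds $p'$. The single state of $W$ is unstable exactly when $\rho(p')\ge\rho(c)$. By (L), that is the second inequality in (3).
- Otherwise $L(p')=b(p')\ge\beta>R(c)$, so (3) holds. The step after building $s'$ cannot have type (c). If it did, it would build $p'$ with birth $\beta$ from a right child that was present before $s'$. By the order rule, that child would have birth less than $\beta$, which is the previous subcase. Thus either the run has ended or its next step has rank at least $\beta>\rho(c)$. The first state of $W$ is unstable.

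The three cases are exhaustive, which proves Part 1.

**Part 2.** A noncanonical bigram has exactly one first crossing, and a canonical bigram has none. Part 1 thus gives the disjoint union. The statement about strings follows from the bigram theorem.

**Part 3.** We use the traversal of Jiang & Gong (2026, §4.3), with claims in place of ranks. Form the **right forest** on $\Delta$ by making the characters roots and hanging each merged token $p$ below $r(p)$. The path from $u$ to its root is the right spine of $u$. List the tokens in preorder, visiting the tokens directly below each vertex in nonincreasing order of $R$.

The set $I_c$ consists of $\ell(c)$ and the subtrees of those $p$ directly below it with $R(p)>L(c)$. These subtrees immediately follow $\ell(c)$, so $I_c$ is an interval. The **left forest**, defined by $\ell$ and ordered by $L$, does the same for $J_c$. Sorting, two traversals and two binary searches per token compute all endpoints. ∎

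## C Proofs for Section 4 (Canonicality by Automata)

We use the following result on straight-line programs, in which each instruction adds two inputs or earlier results.

**Fact 1** (Yao, 1982; Chazelle & Rosenberg, 1991). *Any $O(n)$ interval sums $x_i+\dots+x_j$ of $n$ variables can be computed with $O(n\alpha(n))$ additions, by a program valid in every commutative semigroup. There are families of $n$ intervals that require $\Omega(n\alpha(n))$ additions, even when addition is set union and $x_i=\{i\}$.*

### C.1 The Upper Bound

Order the rows and columns as in Theorem 1. We first partition $\mathcal B$ itself into contiguous rectangles.

Sweep through the rows, maintaining the maximal intervals of columns that are not covered by a noncanonical rectangle. Start with the interval of all columns. At each row, delete the rectangles that have ended, and then insert those that begin. Because the rectangles are disjoint, a deletion creates one new maximal interval and an insertion creates at most two. Each created interval, together with the consecutive rows for which it survives, is a possibly empty rectangle. This partitions $\mathcal B$ into at most $3V+1$ rectangles $A_k\times C_k$.

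Apply Fact 1 to the intervals $A_k$, and view the program as an acyclic graph with edges from operands to results. Name its inputs $\mathrm{out}(u)$ for $u\in\Delta$. The program is valid over $(\mathbb N,+)$. Hence the number of paths from $\mathrm{out}(u)$ to the vertex for $A_k$ is one if $u\in A_k$, and zero otherwise.

Build a second such graph for the intervals $C_k$, name its inputs $\mathrm{in}(v)$, and reverse its edges. For each $k$, add an edge from the vertex for $A_k$ to the vertex for $C_k$. Label all edges so far with $\varepsilon$. The number of paths from $\mathrm{out}(u)$ to $\mathrm{in}(v)$ is now one if $(u,v)\in\mathcal B$, and zero otherwise.

For each token $\delta$, add an edge labeled $\delta$ from $\mathrm{in}(\delta)$ to $\mathrm{out}(\delta)$. Add an initial state with an $\varepsilon$-edge to every $\mathrm{in}(\delta)$. The accepting states are the initial state and all states $\mathrm{out}(\delta)$. By the bigram theorem, a canonical string has exactly one accepting path, and any other string has none. The size is $O(V\alpha(V))$.

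### C.2 The Lower Bound

**Lemma 4 (Three characters).** *A proper list over $\Sigma$, with $|\Sigma|\ge2$, can be simulated by a proper list over $\{0,1,2\}$ with fewer than $4|\Sigma|$ additional rules. That is, there is an injective homomorphism $f$ under which the new encoding of $f(\sigma)$ is the tokenwise image of $\tau(\sigma)$.*

*Proof.* Let $k=\lceil\log|\Sigma|\rceil$, and code the characters by distinct strings $2w$ with $w\in\{0,1\}^k$. Begin the new list with the rules $\langle2w,0\rangle$ and $\langle2w,1\rangle$ for all binary $w$ with $|w|<k$, in order of length. Then list $\langle f(x),f(y)\rangle$ for each original rule $\langle x,y\rangle$.

The initial rules never join two code words, and one of them applies whenever a code word is incomplete. So the run on $f(\sigma)$ first assembles the code words and then copies the run on $\sigma$. ∎

Let $[\lambda_k,\mu_k]\subseteq[1,n]$, for $1\le k\le n$, be hard intervals from Fact 1. Over the characters $\triangleleft,\triangleright,a,e,d_1,\dots,d_n$, put
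$$x_i=a^i\triangleleft,\qquad y_i=\triangleright a^i,\qquad u_k=d_kx_{\lambda_k},\qquad v_j=y_je .$$
For $i=1,\dots,n$, append the following rules in order:

1. $\langle a,x_{i-1}\rangle$ and $\langle y_{i-1},a\rangle$;
2. $\langle u_k,y_i\rangle$ for each $k$ with $\mu_k=i-1$;
3. $\langle d_k,x_i\rangle$ for each $k$ with $\lambda_k=i$;
4. $\langle y_i,e\rangle$;
5. $\langle x_i,v_i\rangle$.

This is a proper list with at most $6n$ rules. The split run of $(u_k,v_j)$ builds both tokens outward from the markers, in list order.

Only two of its boundary pairs can have finite rank. The pair $(x_j,v_j)$ occurs exactly when $j<\lambda_k$. The pair $(u_k,y_{\mu_k+1})$ occurs exactly when $j>\mu_k$. When either pair appears, its rank is below that of every remaining step, so the state is unstable. Hence
$$(u_k,v_j)\in\mathcal B\iff\lambda_k\le j\le\mu_k.\tag{6}$$
Lemma 4 preserves (6) over three characters, with $V=\Theta(n)$.

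Now take any automaton for $\mathcal D$ with $E$ edges. Form a directed graph from its $\varepsilon$-edges, $n$ new sources and $n$ new sinks, as follows.

- For each edge labeled $u_k$ whose tail is $\varepsilon$-reachable from an initial state, join source $k$ to its head.
- For each edge labeled $v_j$ whose head can $\varepsilon$-reach an accepting state, join its tail to sink $j$.

This graph has at most $E$ edges. By (6), source $k$ reaches exactly the sinks in $[\lambda_k,\mu_k]$.

Contract the strongly connected components. In reverse topological order, compute the set of sinks reachable from each nonsink vertex as the union of its successors' nonempty sets. This computes all $n$ intervals from singletons with at most $E$ unions. Fact 1 gives $E=\Omega(n\alpha(n))=\Omega(V\alpha(V))$, which completes the proof of Theorem 2. ∎

## D Proofs for Section 5 (Canonicality by Lookup)

### D.1 The Upper Bound

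We use the following static structures. Each takes linear space and has the stated worst-case query time.

- Point location among $m$ disjoint contiguous rectangles in a $V\times V$ grid takes $O(\log\log V)$ time (Chan, 2013), or alternatively $O(1+\log m)$ time (Sarnak & Tarjan, 1986).
- Dictionary lookup takes $O(1)$ time (Fredman et al., 1984).
- Finding the ancestor of a given depth in a forest takes $O(1)$ time (Bender & Farach-Colton, 2004).
- Counting how many of $O(\log V)$ stored words are smaller than a query takes $O(1)$ time (Fredman & Willard, 1993).

If $h>\log V$, apply Chan's structure to the rectangles of Theorem 1. If $h=0$, every bigram is canonical. Assume from now on that $1\le h\le\log V$.

**Boundary paths.** Let $P(u,v)$ be the sequence of distinct boundary pairs in the split run of $(u,v)$. It has at most $2h+1$ members. By the order rule, it climbs the two spines in order of birth, with ties going to the left. Consequently, if $(t,t')$ lies on $P(u,v)$, the initial segment ending there is $P(t,t')$.

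Write $P_c=P(\ell(c),r(c))$. Call a pair **heavy** if it lies on at least $h$ of the paths $P_c$, and **light** otherwise. There are at most $(2h+1)V/h\le3V$ heavy pairs. By the previous paragraph, the heavy pairs on any boundary path form an initial segment of it.

If $P_c$ contains a light pair, put $c$ in the **bucket** of the first one. The buckets are disjoint, and each has fewer than $h$ members.

**Reducing the candidates.** Let $z$ be the last heavy pair of $P(u,v)$ and $z'$ its first light pair, when they exist. We claim that if $(u,v)\in I_c\times J_c$, then either $(\ell(c),r(c))=z$ or $c$ is in the bucket of $z'$.

By Theorem 1, the first crossing occurs at $(\ell(c),r(c))$, so $P_c$ is an initial segment of $P(u,v)$. If $P_c$ contains a light pair, then $c$ is in the bucket of $z'$. Otherwise $P_c$ ends at or before $z$. Being heavy, $z$ lies on some $P_d$. The run on $d$ follows the split run of $(\ell(d),r(d))$ to its end, so the two tokens of $z$ are adjacent in that run. By Lemma 3, the crossing cannot occur before $z$. This proves the claim.

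Store dictionaries for the heavy pairs, the map $(\ell(c),r(c))\mapsto c$, and the nonempty buckets. Store all interval endpoints, and a point-location structure for the rectangles of each bucket. The total space is $O(V)$. Given $z$ and $z'$, one rectangle check and one search in a bucket answer the query in $O(1+\log h)$ time.

**Finding $z$ and $z'$.** List the two spines upward as $s_0,\dots,s_m=u$ and $s'_0,\dots,s'_{m'}=v$. Any of their members can be retrieved by one ancestor query in the forests of App. B.3. Put
$$j(i)=|\{j\ge1:b(s'_j)<b(s_i)\}|\quad(0\le i\le m),\qquad j(m+1)=m'.$$
The pairs of $P(u,v)$ with first coordinate $s_i$ are the pairs $(s_i,s'_j)$ with $j(i)\le j\le j(i+1)$.

If the first pair of the path is light, it is $z'$. Otherwise, use binary search to find the last $i$ for which $(s_i,s'_{j(i)})$ is heavy. A second binary search, over $j$, finds $z$ and its successor $z'$. These searches take $O(1+\log h)$ time, provided that $j(i)$ can be evaluated in constant time.

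**Evaluating $j(i)$.** Only the order of births matters here, so renumber them to lie in $[0,V]$. Cut the preorder of the left forest into blocks of $h$ consecutive tokens. An ancestor of a block member either belongs to the block or is an ancestor of its first member. The left spines of a block therefore contain at most $2h$ distinct tokens in total.

For each block, sort these tokens by birth and store a counting structure for their births. With each token $v$ in the block, store a mask of at most $2h$ bits that marks the merged tokens of its left spine in this order. This takes $O(V)$ words overall.

A counting query for $b(s_i)$ identifies a prefix of the mask of $v$, and $j(i)$ is the number of ones in that prefix. Two lookups in a table with $2^h\le V$ entries count these ones.

### D.2 The Lower Bound

In the **colored predecessor problem**, $n$ integers are stored, each colored red or blue. A query asks for the color of the largest stored integer that does not exceed a given key.

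**Fact 2** (Pătraşcu & Thorup, 2006, §1.3 and §1.3.2). *Suppose that keys have $2\log n$ bits and words have $\Theta(\log n)$ bits. A deterministic cell-probe structure for this problem with $S\ge n$ words needs*
$$\Omega\!\left(\log\frac{\log n}{\log(S/n)+\log\log n}\right)$$
*probes in the worst case.*

**Parameters.** Let $k=\min\{h-1,\lfloor\sqrt{\log V}\rfloor\}$. We may assume that $k$ exceeds a sufficiently large constant, since otherwise the claimed bound is trivial. Let $q$ be the largest integer with $8k\,2^{(k+2)q}\le V$, and put $n=2^{kq}$. Then $q=\Theta((\log V)/k)$, so
$$k+\log\log V=O(q),\qquad\log n=\Theta(\log V),\qquad\log(V/n)=O(q).\tag{7}$$

**Encoding an instance.** Let $\Gamma$ be an alphabet of $2^q$ digits. Write a key of $2\log n$ bits as $w_1w'_1\cdots w_kw'_k$, where $w,w'\in\Gamma^k$. For $z,z'\in\Gamma^i$, the **cell** $(z,z')$ of level $i$ consists of the keys for which $w$ begins with $z$ and $w'$ begins with $z'$.

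The keys with a red predecessor form at most $n$ intervals. Expanding endpoints in base $4^q$ partitions each interval into at most $2k4^q$ cells. Call these cells red.

Define $x_\varepsilon=\triangleleft$ and $y_\varepsilon=\triangleright$, and put $x_{za}=ax_z$ and $y_{za}=y_za$ for $a\in\Gamma$. For $i=0,\dots,k$, append the following rules in order:

1. if $i\ge1$, the rules $\langle a,x_z\rangle$ and $\langle y_z,a\rangle$ for all $z\in\Gamma^{i-1}$ and $a\in\Gamma$;
2. the rule $\langle x_z,y_{z'}\rangle$ for each red cell $(z,z')$ of level $i$.

The list is proper and has height at most $k+1\le h$. It has at most $2^q+4n+2k4^qn$ tokens. This is at most $8k4^qn\le V$, even after the additions of Lemma 4.

The split run of $(x_w,y_{w'})$ proceeds level by level. After the building steps of level $i$, its boundary pair is $(x_z,y_{z'})$, where $z$ and $z'$ are the prefixes of length $i$. If this cell is red, the pair has lower rank than every remaining step, so the state is unstable. No other boundary pair has finite rank. Hence $(x_w,y_{w'})\notin\mathcal B$ exactly when the key has a red predecessor.

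**The reduction.** Two tables of $n$ words map $w$ and $w'$ to the identifiers of $x_w$ and $y_{w'}$. One bigram test and two further probes thus solve the colored predecessor problem in space $S=V\log^{O(1)}V$. By (7), the denominator in Fact 2 is $O(q)$, while $\log n=kq$. The number of probes is therefore
$$\Omega(\log k)=\Omega(\log\min\{h,\log V\}).$$
If the height is unrestricted, Lemma 4 transfers the construction to three characters. This completes the proof of Theorem 3. ∎

## E Proofs for Section 6 (Consequences for Language Models)

*Proof of Corollary 1.* Apply the bigram theorem to each chunk. A token string belongs to $\mathcal D_{\rm pre}$ exactly when some set of its internal boundaries can be marked with $\#$ so that the pre-tokenizer's automaton accepts the marked text and every unmarked bigram is in $\mathcal B$. The marking is unique, because the pre-tokenizer is a function.

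Add two states, joined by an edge labeled $\#$, to the automaton of App. C.1. Add $\varepsilon$-edges from every $\mathrm{out}(\delta)$ to the first, and from the second to every $\mathrm{in}(\delta)$. Take the product with the pre-tokenizer's automaton, letting each token edge advance it by the token's characters. Then relabel $\#$ as $\varepsilon$. The result accepts $\mathcal D_{\rm pre}$ and has size $O(QV\alpha(V))$. It is unambiguous, because the marking is unique and determines the path.

For the incremental test, tabulate the transition of each pre-tokenizer state $z$ on $\#$ and on each token. Also tabulate whether each product state $(\mathrm{out}(\delta),z)$ is accepting, and whether it can reach an accepting state. After reading a string that ends in $\delta$, keep the set of all $z$ for which this product state is reached.

When $\delta'$ arrives, advance every $z$ by $\#\delta'$, and also by $\delta'$ if $(\delta,\delta')\in\mathcal B$. This takes one bigram test and $O(Q)$ lookups. The two tabulated properties then decide membership and prefix membership. ∎

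*Proof of Corollary 2.* The rectangles are disjoint, so
$$(\mathbf Bx)(u)=\sum_{v\in\Delta}x(v)-\sum_{c:\,u\in I_c}\ \sum_{v\in J_c}x(v).$$
Prefix sums in the column order give each inner sum in constant time. Add that sum at the start of $I_c$ in an auxiliary array, and subtract it just after the end. Prefix sums of this array give the double sum for every $u$. The total cost is $O(V)$.

Let the probabilistic automaton have initial state $z_0$, stopping probabilities $\omega(z)$ and transition probabilities $p(v,z'\mid z)$. Let $F_n(z,u)$ be the probability that, from state $z$, it stops after at most $n$ further tokens and these tokens extend $u$ canonically. By the bigram theorem, $F_0(z,u)=\omega(z)$ and
$$G_n(z,v)=\sum_{z'}p(v,z'\mid z)F_n(z',v),\qquad F_{n+1}(z,\cdot)=\omega(z)+\mathbf B\,G_n(z,\cdot).$$
Each round costs $O(T+KV)$ operations. For $N\ge1$, the required probability is $\omega(z_0)+\sum_vG_{N-1}(z_0,v)$.

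To sample, suppose that the state is $z$, the last token is $u$, and at most $n\ge1$ tokens remain. Stop with weight $\omega(z)$, or choose $(v,z')$ with weight $\mathbf B(u,v)\,p(v,z'\mid z)F_{n-1}(z',v)$. Omit the factor $\mathbf B(u,v)$ for the first token, and stop when $n=0$. After normalization, these weights are the conditional transition probabilities. ∎

## F Connections to Earlier Work

**The bigram criterion.** The criterion also appears in van Antwerpen & Neubeck (2024), whose test undoes merges along the boundary, and in Hayase et al. (2026). Nidhögg (2026) states it for every merge list and records that each canonical token has a unique producing rule.

**Intervals and rectangles.** For proper lists, Jiang & Gong (2026) introduced the right forest and the intervals $I_c$, and proved these intervals disjoint for tokens with a common right child. Their algorithm, accelerated by Verma & Ying (2026) and combined with pre-tokenization by Dalirrooyfard & Ye (2026), encodes text byte by byte. For proper lists, the inequalities in Definition 2 reduce to condition (1) of Vieira et al. Theorem 1 adds the disjoint decomposition of the whole bigram table, and the claims that make it valid for every list.

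**Automata and data structures.** Berglund et al. (2024) construct a deterministic automaton rule by rule for proper lists, and Cognetta & Okazaki (2025) give a transducer construction. Representing a binary matrix through disjoint rectangles is familiar from the study of twin-width (Pilipczuk et al., 2022). The search in App. D.1 adapts the hashed tries and buckets of Willard (1983) to boundary paths.
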